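\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{observation}{\bfseries Observation}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}

\newcommand{\Lap}{\mathbb{L}}
\newcommand{\Gp}{\mathcal{G}_p}
\newcommand{\Gc}{\mathcal{G}_{p,con}}

\title{Topic consensus in cooperative opinion dynamics with a positive semidefinite Laplacian: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cooperative opinion model of Ahn et al., agents on a fixed undirected network discuss several topics. They interact through state-dependent matrix weights built from symmetric, entrywise nonnegative coupling matrices. The main theorem for this model, with its quantifiers made explicit, states that if the Laplacian is positive semidefinite at every state, then a topic reaches a consensus from every initial state if and only if its topic consensus graph is connected. We prove it with one scalar Lyapunov estimate and one evaluation of the Laplacian on a cut. No matrix factorization, null space computation or invariance principle is needed. The proof treats the inverse-proportional and proportional feedbacks together, and it shows that each component of the graph converges to its own initial average.
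\end{abstract}

\section{Introduction}
Opinions on different topics influence one another, and several models of opinion dynamics express this through matrix weights. A discrete-time model was developed in \cite{Parsegov}, and continuous-time models in \cite{Ye}. For constant positive semidefinite weights, convergence was obtained in \cite{Trinh} from the null space of the Laplacian and LaSalle's invariance principle. In \cite{Pan}, null spaces were also used to study agreement along a prescribed subspace.

In \cite{Ahn}, Ahn, Tran, Trinh, Moore, Ye and Liu introduced weights that depend on the signs of the opinion differences.\footnote{A journal version appeared as \cite{AhnJ}. All theorem numbers and comparisons in this paper refer to the arXiv text \cite{Ahn}.} Their main theorem \cite[Theorem~3]{Ahn} characterizes consensus on a single topic when the Laplacian is positive semidefinite. Their argument factorizes the Laplacian, transfers semidefiniteness to the coupling matrices, describes the null space, and reads off agreement along each edge \cite[Lemmas~1--4]{Ahn}. The last step still needs a convergence argument, since the Laplacian varies with the state. The transfer of semidefiniteness can fail on a graph with a cycle (Example~\ref{ex:indef} below).

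In this paper, we follow one topic at a time, using ideas from scalar consensus. The squared distance to the average is the standard Lyapunov function for odd nonlinear protocols \cite{Olfati}. More general convergence theorems were given in \cite{HT} for cut-balanced weights and in \cite{Wei} for discontinuous protocols; we do not need them. The favorable sign of the cross couplings was already used, summed over all topics, in \cite[Section~III-B]{Ahn}. Our cut test is a matrix counterpart of the fact that a scalar Laplacian is indefinite when its negative edges form a cut \cite[Theorem~IV.3]{Zelazo}.

The contribution is a complete proof of \cite[Theorem~3]{Ahn} in two short steps. First, the cross couplings have a favorable sign in \emph{each} topic separately, so the scalar Lyapunov argument applies (Lemma~\ref{lem:conv}). Second, if the Laplacian is positive semidefinite at every state, then a cut with no direct coupling of a topic has no cross coupling of that topic either (Lemma~\ref{lem:cut}). The only matrix fact used is that a positive semidefinite $2\times2$ matrix has a nonnegative determinant.

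Section~\ref{sec:model} recalls the model and Section~\ref{sec:analysis} gives the proof. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes.

\section{Modeling}\label{sec:model}
Let $\mathcal{V}=\{1,\ldots,n\}$ be the agents and $\mathcal{T}=\{1,\ldots,d\}$ the topics. Agent $i$ holds the opinions $x_i=(x_{i,1},\ldots,x_{i,d})^T$. Each pair of agents has a constant \emph{coupling matrix} $K^{i,j}=K^{j,i}=[k^{i,j}_{p,q}]$, which is symmetric and entrywise nonnegative. It is zero unless $i$ and $j$ are neighbors. The opinions obey
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_{j}A^{i,j}(x)\,(x_j-x_i),
\end{equation}
where, with $z=x_j-x_i$, the entries of $A^{i,j}(x)$ are
\begin{equation}\label{eq:weights}
\begin{aligned}
a^{i,j}_{p,p}&=k^{i,j}_{p,p}\,g(z_p),\\
a^{i,j}_{p,q}&=k^{i,j}_{p,q}\,s(z_p)s(z_q),\qquad q\neq p.
\end{aligned}
\end{equation}

\begin{assumption}\label{as}
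The function $s:\mathbb{R}\to\mathbb{R}$ is odd and $g:\mathbb{R}\to[0,\infty)$ is even. Both are bounded on bounded sets, and both are continuous and positive on $(0,\infty)$.
\end{assumption}

This assumption is in force unless stated otherwise. To recover the feedbacks of \cite{Ahn}, let $\theta(r)$ be $\operatorname{sign}(r)$ with $\operatorname{sign}(0)=0$, the sigmoid $2/(1+e^{-k_er})-1$ with $k_e>0$, or $\operatorname{sign}(r)|r|^\alpha$ with $0<\alpha<1$.

\subsubsection{Inverse-proportional feedbacks}
Take $s=\theta$ and $g=1$.

\subsubsection{Proportional feedbacks}
With $c_0,c_1>0$ and $c_2\geq0$, take
\[
s(r)=\frac{\theta(r)}{c_1|r|+c_0},\qquad g(r)=\frac{1}{c_2r^2+c_1|r|+c_0}.
\]

In both cases Assumption~\ref{as} also allows $g=s^2$, which is the diagonal weight used in the computations of \cite{Ahn}. The convention $\operatorname{sign}(0)=1$, which appears in \cite{Ahn} before the sigmoid is introduced, is treated in Observation~\ref{obs:zero}.

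The Laplacian is defined by $(\Lap(x)v)_i=\sum_jA^{i,j}(x)(v_i-v_j)$, so that \eqref{eq:dyn} reads $\dot x=-\Lap(x)x$. Since $A^{i,j}=A^{j,i}=(A^{i,j})^T$,
\begin{equation}\label{eq:form}
v^T\Lap(x)v=\sum_{i<j}(v_j-v_i)^TA^{i,j}(x)(v_j-v_i).
\end{equation}

\begin{definition}
For a topic $p$, the direct coupling graph $\Gp$ on $\mathcal{V}$ joins $i$ and $j$ when $k^{i,j}_{p,p}>0$. The topic consensus graph $\Gc$ joins them when $k^{i,j}_{p,q}>0$ for some $q\in\mathcal{T}$, possibly $q=p$.\footnote{Couplings are marked by entries equal to $1$ in \cite[Eq.~(21)]{Ahn} and by nonzero entries in \cite[Lemma~4]{Ahn}. We allow arbitrary positive entries.}
\end{definition}

Thus $\Gp$ is a subgraph of $\Gc$. We identify a connected component with its vertex set.

The right-hand side of \eqref{eq:dyn} may be discontinuous. A \emph{solution} is a locally absolutely continuous curve on $[0,\infty)$ that satisfies \eqref{eq:dyn} for almost all $t$, either literally or in the sense of Filippov. The latter means that $\dot x(t)$ lies in the closed convex hull of the values of the right-hand side on every ball around $x(t)$, whichever null set is removed from the ball. Uniqueness is not assumed; for existence, see Remark~\ref{rem:exist}.

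\begin{definition}
Topic $p$ reaches a consensus from an initial state if, along every solution starting there, $x_{j,p}(t)-x_{i,p}(t)\to0$ for all $i,j\in\mathcal{V}$.
\end{definition}

\section{Analysis}\label{sec:analysis}
Fix a topic $p$. By \eqref{eq:dyn} and \eqref{eq:weights}, $\dot x_{i,p}=\sum_jf_{ij}$, where, with $z=x_j-x_i$,
\begin{equation}\label{eq:flow}
f_{ij}=k^{i,j}_{p,p}\,g(z_p)z_p+s(z_p)\sum_{q\neq p}k^{i,j}_{p,q}\,s(z_q)z_q .
\end{equation}
The function $r\mapsto s(r)r$ is even and nonnegative. Hence
\begin{equation}\label{eq:key}
f_{ji}=-f_{ij},\qquad z_pf_{ij}\geq k^{i,j}_{p,p}\,h(z_p),
\end{equation}
where $h(r)=r^2g(r)$ is continuous on $\mathbb{R}$ and positive for $r\neq0$. These two relations hold whatever the opinions on the other topics are. For a nonempty set $S\subseteq\mathcal{V}$, write
\[
\mu_S=\frac1{|S|}\sum_{i\in S}x_{i,p}(0).
\]

\begin{lemma}\label{lem:conv}
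If $S$ is a component of both $\Gp$ and $\Gc$, then along every solution $x_{i,p}(t)\to\mu_S$ for all $i\in S$.
\end{lemma}
\begin{proof}
Put $y_i=x_{i,p}-\mu_S$ for $i\in S$. No edge of $\Gc$ leaves $S$, so $f_{ij}=0$ for $i\in S$ and $j\notin S$. With all indices in $S$, pairing $f_{ij}$ with $f_{ji}$ and using \eqref{eq:key} gives
\begin{equation}\label{eq:lyap}
\sum_i\dot y_i=0,\qquad \sum_iy_i\dot y_i\leq-W(y),
\end{equation}
where $W(y)=\sum_{i<j}k^{i,j}_{p,p}\,h(y_j-y_i)$. Both relations are affine in the velocity and continuous in the state, and the velocities are locally bounded. They therefore survive limits and convex combinations, and hold almost everywhere along Filippov solutions too.

Thus $y$ stays in the hyperplane $\sum_iy_i=0$, and $\|y\|$ is nonincreasing. Since $S$ is connected in $\Gp$, the continuous function $W$ is positive on this hyperplane except at $0$. Suppose that $\|y(t)\|\geq\varepsilon>0$ for all $t$. On the compact part of the hyperplane where $\varepsilon\leq\|y\|\leq\|y(0)\|$, we have $W\geq c$ for some $c>0$. Then $\|y(t)\|^2\leq\|y(0)\|^2-2ct$ for all $t$, which is impossible. Hence $y(t)\to0$.
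\end{proof}

\begin{remark}\label{rem:exist}
The same pairing, taken over all agents with $y_i=x_{i,p}$ and summed over $p$, shows that $\|x\|$ is nonincreasing. A measurable, locally bounded vector field has a local Filippov solution from every point, and a bounded maximal solution is defined for all $t\geq0$ \cite[\S7]{Filippov}. So solutions exist from every initial state.
\end{remark}

\subsection{Case of Positive Semidefinite Laplacian}
We consider two hypotheses:
\begin{itemize}
\item[(a)] $\Lap(x)$ is positive semidefinite for every $x\in\mathbb{R}^{nd}$;
\item[(b)] every $K^{i,j}$ is positive semidefinite.
\end{itemize}
The first is the hypothesis of \cite[Theorem~3]{Ahn}. The second is used interchangeably with it in \cite{Ahn}, so we cover both.

\begin{lemma}\label{lem:cut}
Under (a) or (b), the graphs $\Gp$ and $\Gc$ have the same components.
\end{lemma}
\begin{proof}
Let $S$ be a component of $\Gp$ and put
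\[
B=\sum_{i\in S,\;j\notin S}K^{i,j},
\]
so that $B_{p,p}=0$. We must show that no edge of $\Gc$ leaves $S$. As all couplings are nonnegative, it suffices to show that $B_{p,q}=0$ for $q\neq p$.

Under (b), $B$ is positive semidefinite, so $B_{p,q}^2\leq B_{p,p}B_{q,q}=0$.

Under (a), take any $u\in\mathbb{R}^d$. Set $x_i=v_i=0$ for $i\in S$, and set $x_j=(1,\ldots,1)^T$ and $v_j=u$ for $j\notin S$. By \eqref{eq:form},
\[
0\leq v^T\Lap(x)v=u^TMu,\qquad M=\sum_{i\in S,\;j\notin S}A^{i,j}(x).
\]
So $M$ is positive semidefinite, with $M_{p,p}=g(1)B_{p,p}=0$. As before, $M_{p,q}=0$. Since $M_{p,q}=s(1)^2B_{p,q}$ and $s(1)>0$, we get $B_{p,q}=0$.
\end{proof}

The two lemmas give \cite[Theorem~3]{Ahn}, together with the limits.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, together with (a) or (b). Along every solution, for each component $S$ of $\Gc$,
\[
x_{i,p}(t)\to\mu_S\quad\text{for all } i\in S.
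\]
Consequently, topic $p$ reaches a consensus from every initial state if and only if $\Gc$ is connected. If $\Gc$ is disconnected, the initial states from which topic $p$ reaches a consensus form a proper linear subspace.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cut}, Lemma~\ref{lem:conv} applies to every component of $\Gc$. So a consensus is reached exactly when all the averages $\mu_S$ agree. This always holds if there is one component, and it is a nontrivial linear condition on $x(0)$ otherwise.
\end{proof}

It remains to account for the convention $\operatorname{sign}(0)=1$. Filippov solutions do not depend on $s(0)$. For literal solutions, hypothesis (a) makes this value irrelevant, even if $\Lap(x)$ is not required to be symmetric.

\begin{observation}\label{obs:zero}
Change the value $s(0)$ to a positive number, and suppose that $v^T\Lap(x)v\geq0$ for all $v$ and $x$. Then every $K^{i,j}$ is diagonal. Hence $s$ does not enter \eqref{eq:dyn}, and the conclusions of Theorem~\ref{thm:main} hold.
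\end{observation}
\begin{proof}
Fix $i$ and $p\neq q$, and let $e_1,\ldots,e_d$ be the standard basis. Take $x_i=-e_q$ and $x_j=0$ for $j\neq i$. Take $w_j=e_p$ for all $j$, so that $\Lap(x)w=0$. By \eqref{eq:flow}, $f_{ij}=f_{ji}=s(0)s(1)k^{i,j}_{p,q}$, and the terms not involving agent $i$ vanish. For $v=x+\tau w$ this gives
\[
0\leq v^T\Lap(x)v=x^T\Lap(x)x-2\tau s(0)s(1)\sum_jk^{i,j}_{p,q}.
\]
Letting $\tau\to\infty$ shows that $k^{i,j}_{p,q}=0$ for all $j$.
\end{proof}

\subsection{General Cases}
Lemma~\ref{lem:conv} does not use semidefiniteness. It therefore also yields the sufficient condition of \cite[Theorem~4]{Ahn}, for each topic separately and with a converse.

\begin{corollary}\label{cor}
Under Assumption~\ref{as} alone, topic $p$ reaches a consensus from every initial state if and only if $\Gp$ is connected.
\end{corollary}
\begin{proof}
If $\Gp$ is connected, apply Lemma~\ref{lem:conv} with $S=\mathcal{V}$. Otherwise let $S$ be a component of $\Gp$, and set $x_i=e_p$ on $S$ and $x_i=0$ elsewhere. Since $s(0)=0$, every $A^{i,j}(x)$ is diagonal. Each difference $x_j-x_i$ is either $0$, or $\pm e_p$ with $k^{i,j}_{p,p}=0$. So $x$ is an equilibrium at which the agents disagree on topic $p$.
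\end{proof}

\begin{remark}
The quantifiers over states are implicit in \cite[Theorem~3]{Ahn}, and both are needed. Agents that start in complete agreement remain so on any graph, so the ``only if'' part cannot hold for each single initial state. Nor can (a) be weakened to semidefiniteness along the given solution. For $n=d=2$ and $K^{1,2}=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the graph $\mathcal{G}_{1,con}$ is connected, yet $x_1=e_1$, $x_2=0$ is an equilibrium at which $\Lap(x)=0$.
\end{remark}

\section{Examples}\label{sec:ex}
The following exact computations are not used in the proofs.

\begin{example}
The simulations in \cite[Section~IV-A]{Ahn} satisfy (b). The five agents start at $(1,2,3)$, $(2,4,4)$, $(3,1,5)$, $(4,3,2)$ and $(5,6,1)$. In the first simulation all topic consensus graphs are connected, so Theorem~\ref{thm:main} gives the common limit $(3,16/5,3)$. In the second, $\mathcal{G}_{1,con}$ has the components $\{1,2,3\}$ and $\{4,5\}$, whose opinions on topic $1$ tend to $2$ and $9/2$.
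\end{example}

\begin{example}\label{ex:indef}
Hypothesis (a) does not imply (b). Let $n=3$, $d=2$ and $g=1$, let $s$ be the odd sign function or the sigmoid, and take
\[
K^{1,2}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad K^{1,3}=K^{2,3}=2I_2 .
\]
Since $\|A^{1,2}(x)\|\leq1$, identity \eqref{eq:form} gives, for every $x$,
\[
v^T\Lap(x)v\geq2\|v_1-v_3\|^2+2\|v_2-v_3\|^2-\|v_1-v_2\|^2\geq0.
\]
But $K^{1,2}$ is indefinite, so the ``only if'' part of \cite[Lemma~1]{Ahn} fails for these weights. Also, $\{1,2\}$ is an edge of $\mathcal{G}_{1,con}$ and not of $\mathcal{G}_1$. This is why Lemma~\ref{lem:cut} works with cuts instead of single edges.
\end{example}

\begin{example}
Observation~\ref{obs:zero} has no counterpart under (b). Let $g=1$, let $s$ be the sign function with $s(0)=1$, and take the positive semidefinite matrices
\[
K^{1,2}=\begin{bmatrix}1&3\\3&9\end{bmatrix},\quad
K^{1,3}=\begin{bmatrix}9&3\\3&1\end{bmatrix},\quad K^{2,3}=I_2 .
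\]
At $x_1=(1,1)$, $x_2=(0,1)$, $x_3=(1,0)$, the velocities are
\begin{align*}
\dot x_1&=(-1,3)+(3,-1),\\
\dot x_2&=(1,3)+(1,-1),\\
\dot x_3&=(3,1)+(-1,1).
\end{align*}
All three equal $(2,2)$. Translating the configuration at this velocity gives a literal solution with no consensus, although both topic consensus graphs are complete. A related drift for asymmetric scalar protocols appears in \cite[Example~14]{Wei}.
\end{example}

\section{Conclusion}\label{sec:con}
With an odd sign function, each topic of the cooperative model conserves its average, and cross couplings can only add to its dissipation at a given state. The direct couplings therefore decide whether a consensus is reached from every initial state. Semidefiniteness serves only to ensure that cross couplings never join two components of the direct coupling graph. The argument relies on symmetric, nonnegative couplings, and it does not address directed or anti-cooperative interactions.

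\end{document}
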